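# The Exact Channel Budget of Sparse Dimension Tuning in State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Dimension Tuning and Pruning (SDT-P) adapts a state space model by training a few channels in each layer, alongside LoRA on the projections. Its existing expressivity theorem assumes linear activations and a fully tuned final projection. We remove both assumptions for deep S4 models and determine the exact budget. Consider ReLU models of width $D$ on bounded nonnegative inputs, and let $k$ divide $D$. With $k$ channels and LoRA rank $k$ per layer, any frozen $L$-layer model can represent almost any $L^\star$-layer target once $L\ge L^\star(2D/k-1)$. One more layer covers every target. Below this threshold an explicit target is out of reach, even with fully tuned projections and arbitrarily many states. The optimal number of channels is thus asymptotically $2DL^\star/L$, and the previously claimed count $\lceil DL^\star/L\rceil$ is false at equal width. We also give guarantees for narrower S6 targets, narrower residual targets, and tuning without pruning.

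## 1 Introduction

State space models (SSMs) such as S4 (Gu et al., 2022) and Mamba (Gu & Dao, 2023) process sequences with linear recurrences. To fine-tune them cheaply, Galim et al. (2025) proposed Sparse Dimension Tuning (SDT) and its pruning variant SDT-P. Both train selected channels and states of the SSM modules, and are combined with LoRA (Hu et al., 2022) on the projections.

Their main theorem concerns a frozen model with $L$ layers and a residual-free target with $L^\star<L$ layers, both of width $D$. It asserts that $\lceil DL^\star/L\rceil$ trained channels per layer suffice for exact representation. It requires linear activations and full tuning of the final projection, and the authors list both restrictions as open problems. This raises three questions.

1. *Is exact representation possible with ReLU activations and no fully tuned matrix?*
2. *How many channels are necessary?*
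3. *What can be guaranteed for selective layers, for residual targets, and without pruning?*

Our contributions are as follows.

- **Exact Representation with ReLU and Low-Rank Updates Only.** About $2DL^\star/L$ channels per layer, and LoRA of the same rank, suffice for every frozen S4 model and every residual-free target. No weight matrix needs to be invertible.
- **A Matching Lower Bound.** For ReLU models, our construction has exactly the optimal depth for every $L^\star$ whenever the channel budget divides $D$. The bound also holds for linear models with $L^\star=1$, where it refutes the earlier channel count. This is our main technical contribution.
- **Guarantees Beyond the Equal-Width S4 Setting.** With spare width we handle S6 and residual targets, and we recover the earlier channel count for S4 targets half as wide. We also prove an approximation guarantee for SDT, the variant used in practice.

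## 2 Related Works

**Expressive Power of Fine-Tuning.** The closest work is Galim et al. (2025). We adopt their model, their update scheme, and their idea of spreading one target layer's channels over several frozen layers. We know of no later improvement of their theorem. Zeng & Lee (2024) proved that LoRA rank about $DL^\star/L$ suffices for fully connected networks. From them and from Giannou et al. (2023) we take two devices: grouping frozen layers, and neutralizing ReLU with large biases. Chen et al. (2026) determined how many scalar-plus-low-rank factors a matrix needs. These last three works do not treat recurrent filters.

**In-Place Computation.** An $n\times n$ linear map can be computed by $2n-1$ single-register assignments (Burckel et al., 2014). Over finite fields, the optimum for invertible maps is $\lfloor 3n/2\rfloor$ (Cameron et al., 2013), and $n$ assignments suffice for almost all matrices when the field is large (Gadouleau & Riis, 2011). Our mixing pass is a blocked, transposed form of this technique. Our lower bound shows that filters change the answer: $2n-1$ operations become necessary.

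**Identifying ReLU Networks.** Rolnick & Kording (2020) recover neurons and their layer order from the way activation boundaries bend; see also Grillo & Montúfar (2026). We use this idea, but prove the version we need directly, since our competing network may be deeper and nongeneric.

## 3 Preliminaries

### 3.1 State Space Models

A deep SSM layer of width $D$ computes
$$
y_t=\sigma\big(W\,\mathrm{SSM}_t(x_1,\dots,x_t)+\beta+u\odot x_t\big),\tag{1}
$$
where $\sigma$ is the identity or ReLU and hidden states start at zero. A model is *residual-free* if $u=0$ in every layer.

**S4.** Each channel is a convolution with transfer function
$$
g(z)=\sum_{h=1}^H\frac{C_h\bar B_h}{1-\bar A_hz},
$$
where $z$ denotes the unit delay. As in Lemma 2 of Galim et al., we work with discretized parameters, and $\bar A_h=0$ is allowed. One state can therefore implement $g=1$, which we call a *copy*.

**S6.** Channel $d$ outputs $C_t^\top h_t^{(d)}$, where
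$$
h^{(d)}_t=e^{\Delta^{(d)}_tA^{(d)}}h^{(d)}_{t-1}+\Delta_t^{(d)}B_tx^{(d)}_t .
$$
Here $A^{(d)}$ is diagonal, $B_t=W_Bx_t$, $C_t=W_Cx_t$, and $\Delta_t=\operatorname{softplus}(W_\downarrow W_\uparrow x_t+\beta_\Delta)$ with $W_\uparrow\in\mathbb R^{R\times D}$. We allow the entry $-\infty$ in $A^{(d)}$ as the counterpart of $\bar A_h=0$.

Stars mark target quantities. Targets are stable: $|\bar A^\star_h|<1$ for S4, and $A^\star$ has negative diagonal entries for S6. The frozen model has the same type and activation as the target, with $H\ge H^\star$ and $R\ge R^\star$.

### 3.2 Parameter-Efficient Fine-Tuning

A channel is *pruned* if its output is set to zero, and *live* otherwise. A *$(k,r)$-update* does the following in every layer.

1. **(SDT-P on the SSM)** It prunes all but at most $k$ channels. In each live channel it trains at most $H^\star$ states and prunes the others.
2. **(LoRA on the Projection)** It changes $W$ by a matrix of rank at most $r$.
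3. **(Residual and Bias)** It sets $u$ and $\beta$ freely.

For S6, the parameters of channel $d$ are $A^{(d)}$, entry $d$ of $\beta_\Delta$, row $d$ of $W_\downarrow$, and column $d$ of $W_B,W_C,W_\uparrow$. Pruning also zeroes these columns.

Tokens lie in a bounded set $\mathcal X$. A model *represents* the target if the two agree on $\mathcal X^N$ for every $N$.

## 4 Expressive Power of Sparse Dimension Tuning

### 4.1 Understanding the Cost of One Target Layer

A *step* is a map on sequences of the form
$$
v\mapsto Uv+\sum_{i\in K}w_i\,(\gamma_i*v^{(i)})+\beta,\qquad |K|\le k,
$$
where $U$ is diagonal, the $w_i\in\mathbb R^D$ are arbitrary, and each filter $\gamma_i$ has at most $H^\star$ states. A $(k,k)$-update can make any step the preactivation of any frozen S4 layer, because overwriting $k$ columns of $W$ has rank at most $k$.

A step may write to every channel but can filter only $k$ of them. Writing to a channel before filtering it would corrupt its input. This suggests one pass for filtering and a second for mixing.

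**Lemma 1 (Two-Pass Realization).** *Let $m=\lceil D/k\rceil$, let $W$ be any real $D\times D$ matrix, and let $G=\operatorname{diag}(g_1,\dots,g_D)$ consist of filters with at most $H^\star$ states. Then $x\mapsto WGx$ is a composition of $2m$ steps. If $W$ is a unit lower triangular matrix times an upper triangular matrix, $2m-1$ steps suffice. Nonconstant filters are applied only to unmodified input channels.*

### 4.2 The Exact Budget of SDT-P Combined with LoRA

Call a target *regular* if all minors of its last projection are nonzero. Almost every target is regular.

**Theorem 1 (Sharp Expressive Power of SDT-P with LoRA on Deep S4 Models).** *Let $1\le k\le D$ and $m=\lceil D/k\rceil$. Consider frozen models with $L$ layers and residual-free targets with $L^\star$ layers, all of width $D$.*

1. ***(Sufficiency)*** *Let $\sigma$ be the identity, or let $\sigma$ be ReLU and $\mathcal X\subset[0,\infty)^D$. If*
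$$L\ge L^\star(2m-1)+1,$$
*then every frozen model has a $(k,k)$-update representing any given target. For regular targets, $L\ge L^\star(2m-1)$ suffices. For ReLU and arbitrary bounded $\mathcal X$, both statements hold with $4(m-1)$ additional layers.*

2. ***(Necessity)*** *Let $D\ge2$ and $H^\star\ge2$, and let $\mathcal X$ have nonempty interior. Let $\sigma$ be ReLU, or let $\sigma$ be the identity and $L^\star=1$. There is a regular target such that every width-$D$ deep S4 model representing it with at most $k$ live channels per layer has*
$$L\ge L^\star\big(\lceil 2D/k\rceil-1\big).$$
*This holds with arbitrary projections and arbitrarily many states per channel.*

Proofs are in Secs. A and B.

> **Finding:** *For ReLU models on nonnegative inputs and $k\mid D$, the least depth that reaches every regular target is exactly $L^\star(2D/k-1)$.*

In terms of channels, for $L>L^\star$ the least budget $k_{\min}$ that reaches all these ReLU targets satisfies
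$$
\frac{2DL^\star}{L+L^\star}\le k_{\min}\le\left\lceil\frac{D}{\lfloor (L+L^\star-1)/(2L^\star)\rfloor}\right\rceil .
$$
Thus $k_{\min}=(2+o(1))DL^\star/L$ when $L/L^\star$ and $DL^\star/L$ both grow.

**Comparison with the Earlier Theorem.** Take linear activations, $L^\star=1$, and $L\ge2$ dividing $D$. Theorem 1 of Galim et al. asserts that $k=D/L$ suffices, whereas part 2 would then require $L\ge2L-1$. The assertion therefore fails already for $D=L=2$, whatever the LoRA rank.

The gap is in the last layer of their construction, which is meant to multiply the previously filtered channels by $W^\star$. In (1), the projection sees only SSM outputs, and these vanish on pruned channels. Leaving untrained channels frozen instead of pruned does not rescue the assertion. It covers all frozen models, including those whose channels have zero transfer function, for example through equal poles and residues summing to zero.

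The next result shows that our other budgets are asymptotically within a factor of two of optimal in the worst case.

**Proposition 1 (Rank and Linear Multi-Layer Targets).** *Let $\mathcal X$ have nonempty interior.*

1. *If the frozen projections are zero, representing the target of Theorem 1(2) with LoRA rank $r$ requires $L\ge L^\star\lceil D/r\rceil$, however many channels are live.*
2. *With linear activations, a $(k,D)$-update representing a generic residual-free S4 target requires $kL\ge DL^\star$.*

### 4.3 Extension to S6 and Residual Targets

Now let the target have width $D^\star<D$. Inputs are padded with zeros, and outputs are read from $D^\star$ fixed channels.

S6 poses a further difficulty. Overwriting one channel changes $B_t$, $C_t$ and $\Delta_t$ for all channels processed later, which the argument of Galim et al. does not account for. We resolve this by storing the selection variables in $p=2H^\star+R^\star+1$ spare channels.

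**Theorem 2 (Expressive Power with Spare Channels).** *Let $m=\lceil D^\star/k\rceil$. Let $\sigma$ be the identity, or let $\sigma$ be ReLU with nonnegative inputs. In each row below, every frozen model has an update representing any given target.*

| Target | Frozen width | Frozen depth | Update |
|---|---|---|---|
| S4, residual-free | $D\ge2D^\star$ | $L\ge mL^\star$ | $(k,k)$ |
| S4, with residuals | $D\ge2D^\star$ | $L\ge2mL^\star$ | $(k,k)$ |
| S6, residual-free | $D\ge D^\star+p$ | $L\ge3mL^\star+1$ | $(k+p,k+p)$ |
| S6, with residuals | $D\ge2D^\star+p$ | $L\ge3mL^\star+1$ | $(k+p,k+p)$ |

The first row needs only $\lceil D^\star/\lfloor L/L^\star\rfloor\rceil$ channels. The factor of two in Theorem 1 is therefore the cost of computing without spare width. The proof is in Sec. C.

### 4.4 Removing Pruning

SDT leaves untrained channels and states at their frozen values. If the last projection may be fully tuned, as in the earlier theorem, their effect can be made arbitrarily small.

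**Corollary 1 (Expressive Power of SDT).** *In any S4 case of Theorem 1(1) or Theorem 2, suppose the frozen model is stable and has one extra layer, whose projection may be set to zero. For every $\eta>0$, the same budget of trained channels, states and rank achieves error at most $\eta$ without any pruning. The bound is uniform over all inputs, positions and sequence lengths.*

## 5 Discussion

We have determined the channel budget of SDT-P on deep ReLU S4 models. Each channel of a target layer must in effect be read twice, once for filtering and once for mixing, and only $k$ reads per target layer can be saved.

**Limitations & Future Works.** When $k\nmid D$, our bounds for regular targets may differ by one layer per target layer. For linear targets with $L^\star>1$, and for the LoRA rank, a factor of two remains. We neither prove nor refute an equal-width guarantee for S6 or for residual targets. Our constructions use memoryless states, and Corollary 1 uses large weights. The lower bounds concern exact representation, and none of our results addresses optimization.

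# Appendix

## A Details of Secs. 4.1 and 4.2: Sufficiency

### A.1 Proof of Lemma 1

Split the channels into consecutive blocks $I_1,\dots,I_m$ of size at most $k$, with $|I_1|=k$. We will factor $W=\Lambda M$, where $M$ is block upper triangular and all trailing principal block submatrices of $\Lambda$ are invertible.

**Filtering Pass.** Step $a=1,\dots,m$ applies the filters $g_d$, $d\in I_a$, and writes their outputs with the corresponding columns of $M$. Its residual coefficients are $0$ on $I_a$ and $1$ elsewhere. These columns of $M$ vanish on later blocks, so each block is unmodified when it is read. The result is $MGx$.

**Mixing Pass.** Let $\Lambda_a$ have the columns of $\Lambda$ on $I_a\cup\dots\cup I_m$ and those of the identity elsewhere. Set $\Lambda_{m+1}=I$. Each $\Lambda_a$ is invertible. The matrix $E_a=\Lambda_{a+1}^{-1}\Lambda_a$ agrees with the identity outside the columns $I_a$, so it is a step that uses only copies. Telescoping gives $\Lambda=E_m\cdots E_1$.

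**The Factorization.** Suppose first that $W$ is a unit lower triangular matrix times an upper triangular matrix. Move the diagonal blocks of the lower factor into the upper factor. Then $\Lambda$ is block lower triangular with identity diagonal blocks. Hence $E_m=I$, and $2m-1$ steps suffice.

For general $W$, Gaussian elimination gives $W=QV$ with $Q$ invertible and $V$ upper triangular. The trailing $n\times n$ minor of $QX$ is a polynomial in the entries of an upper triangular matrix $X$. To see that it is nonzero, choose columns $i_1<\dots<i_n$ on which the last $n$ rows of $Q$ are invertible. Let the last $n$ columns of $X$ be $\mathbf e_{i_1},\dots,\mathbf e_{i_n}$, which is allowed since $i_a\le D-n+a$.

Some $X$ therefore makes all these minors nonzero at once, including $\det(QX)$. Take $\Lambda=QX$ and $M=X^{-1}V$. ∎

### A.2 Proof of Theorem 1(1)

**Linear Activations.** Every square matrix has a triangular factorization as in Lemma 1 after a row permutation. Permuting the output channels of a hidden target layer, and relabeling the input channels of the next layer accordingly, preserves the target function. Do this for layers $1,\dots,L^\star-1$ in order. Each of them then costs $2m-1$ steps, with its bias added in the last step.

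The last target layer costs $2m$ steps. If the target is regular, its last projection has nonzero leading minors after any column permutation, so it costs $2m-1$. Any remaining frozen layers become identities by pruning every channel and setting $u=\mathbf 1$, $\beta=0$.

**ReLU with Nonnegative Inputs.** By stability, all signals in the construction are bounded uniformly in time. After each step other than the last one of a target layer, add a constant offset to each channel as follows.

- A channel read by a nonconstant filter in the next step gets offset zero. By Lemma 1 it holds an input of the current target layer, so it is already nonnegative.
- Every other channel gets an offset large enough to make it nonnegative.

ReLU then acts as the identity. Offsets pass only through residual connections and constant filters, so the next bias can cancel them. After the last step of a target layer we add no offset, and the ReLU there is the target's own. The trailing identity layers receive nonnegative inputs.

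**ReLU with Signed Inputs.** Only the first target layer needs attention. Block $I_1$ is read directly from the input. Each later block $I_a$ must be read with an offset $\mu$. This creates the time-dependent error $M_a\,G_a(\mu\mathbf 1)$, where $M_a$ and $G_a$ are the columns and filters of that block. A bias cannot remove it.

Let $S$ be a set of $|I_a|$ channels, and let $V$ be a matrix with $|I_a|$ columns whose rows in $S$ vanish. Offset the channels in $S$ so that they hold nonnegative values $v_S$. Use one step to add $VG_av_S$ and raise $v_S$ by $\mu$. Use a second to subtract $VG_a(v_S+\mu\mathbf 1)$ and restore $v_S$. The net effect is $-VG_a(\mu\mathbf 1)$.

For $a\ge2$ we have $|I_a|\le\min(k,D-k)\le D/2$, so two disjoint such sets $S,S'$ exist. Split $M_a$ into its rows outside $S$ and its rows in $S$. Correct the first part using $S$ and the second using $S'$. This removes the error in four steps and leaves unread blocks intact, for a total of $4(m-1)$ extra steps. ∎

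## B Details of Sec. 4.2: Necessity

We first construct a target whose ReLU units can be switched off individually. We then show that any representing model must contain these units, in the same layer order. Finally, we count the live channels between consecutive target layers.

### B.1 The Target

Let $W_{ab}=1/(a+b)$ for $1\le a,b\le D$. Every square submatrix is a nonsingular Cauchy matrix. So $W$ has positive entries and nonzero minors, and $W^{-1}$ has no zero entry. For small $\varepsilon>0$, put
$$
g_d(z)=\frac12\left(\frac1{1-\varepsilon z}+\frac1{1-\varepsilon(d+1)z}\right),\qquad G=\operatorname{diag}(g_1,\dots,g_D).
$$
Then $g_d(0)=1$ and all Taylor coefficients of $g_d$ are positive. The only finite pole of $1/g_d$ is $2/(\varepsilon(d+2))$. These poles are distinct, so
$$
1,\ 1/g_1,\ \dots,\ 1/g_D\quad\text{are linearly independent over }\mathbb R.\tag{2}
$$
Every target layer uses $W$ and $G$. If $H^\star>2$, the extra states have zero output.

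A *unit* is a triple (layer, channel, time). Its *linear preactivation* is its preactivation when all ReLUs are deleted, which is an affine function of the input sequence.

Fix a ball of radius $2\rho$ around a point $x^\circ$, contained in the interior of $\mathcal X$. Let $\omega_{l,d}$ be row $d$ of $W^l$. Choose the biases recursively so that, for $\varepsilon=0$, unit $(l,d,t)$ has linear preactivation $\pi_{l,d}(x_t)$, where
$$
\pi_{l,d}(x)=\langle\omega_{l,d},x-x^\circ\rangle+\rho\|\omega_{l,d}\|.
$$

**Lemma 2 (Exposed Units).** *For sufficiently small $\varepsilon$, the following holds for every $N$. Choose no target unit, one unit, or two units at consecutive times. Some interior point of $\mathcal X^N$ makes their linear preactivations zero and all the others positive.*

*Proof.* The vectors $\omega_{l,d}$, $1\le l\le L^\star$, are pairwise nonparallel. Indeed, the rows of $W^l$ are independent, and each row of a higher power is a combination of them with $D\ge2$ positive coefficients.

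By Cauchy–Schwarz, there is $\delta\in(0,1)$ with the following property. On the segment
$$
x^\circ-\lambda\rho\,\omega_{l,d}/\|\omega_{l,d}\|,\qquad|\lambda-1|\le\delta,
$$
the function $\pi_{l,d}$ changes sign while all other $\pi_{l',d'}$ stay positive. All of them are positive at $x^\circ$.

The impulse response of $G-I$ has $\ell_1$ norm $O(\varepsilon)$. Hence each linear preactivation differs from $\pi_{l,d}(x_t)$ by $O(\varepsilon)$, uniformly in $N$, $t$ and the input. Set $x_t=x^\circ$ at all unchosen times. At the chosen times, in chronological order, pick a zero on the appropriate segment by the intermediate value theorem. By causality, the second choice does not affect the first. ∎

### B.2 Every Representation Contains the Target's Units

Let $f$ represent the target, and let $K_j$ be the set of live channels in its layer $j$. Work over the field $\mathbb F=\mathbb R(z)$, and define
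$$
T_j=U_j+\sum_{i\in K_j}w_{j,i}\,\gamma_{j,i}(z)\,\mathbf e_i^\top,\qquad P_j=T_j\cdots T_1,\qquad P_l^\star=(WG)^l .
$$
Here $U_j$ is the diagonal residual matrix, $w_{j,i}$ is a projection column, $\gamma_{j,i}$ is a channel's transfer function, and $P_0=I$.

**Lemma 3 (Ordered Matching).** *Every $T_j$ is invertible. For each $0\le l\le L^\star$ and each channel $d$, there are a layer $\tau=\tau(l,d)\in\{0,\dots,L\}$ and a channel $i=i(l,d)$ such that:*

1. *row $i$ of $P_\tau$ is a nonzero real multiple of row $d$ of $P^\star_l$;*
2. *$P_\tau(P^\star_l)^{-1}\mathbf e_d$ is a nonzero real multiple of $\mathbf e_i$;*
3. *$\tau(l,d)<\tau(l+1,d')$ for all $d'$, if $l<L^\star$.*

*Proof.* For $l=0$ take $\tau=0$ and $i=d$. In the linear case with $L^\star=1$, equality on the interior of every $\mathcal X^N$ gives $P_L=WG$, so take $\tau=L$ and $i=d$.

Now assume ReLU. On sequences of length $N$, transfer matrices act as block lower triangular $DN\times DN$ matrices, which we denote by the same symbols. Write $\mathbf e_{i,t}$ for the coordinate vector of channel $i$ at time $t$.

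**Step 1: All units are active together.** Let $\Omega$ be the set of interior inputs at which all linear preactivations of the target are positive. It is open, and nonempty by Lemma 2. The target is affine and injective on $\Omega$.

Suppose all units of $f$ before layer $j$ have positive preactivations on $\Omega$. Then the preactivation map of layer $j$ is affine on $\Omega$, with linear part $P_j$. It must be injective, so $P_j$ is invertible.

If the preactivation of a unit $(j,i,t)$ were nonpositive somewhere in $\Omega$, it would be negative on an open subset. There $f$ would be locally constant along $P_j^{-1}\mathbf e_{i,t}$, contradicting injectivity.

By induction, all linear preactivations of $f$ are positive on $\Omega$, and all $T_j(0)$ are invertible. In particular, each $T_j$ is invertible over $\mathbb F$.

The entries of all $P_j^{\pm1}$ and $(P_l^\star)^{\pm1}$ span a finite-dimensional real space of power series. Choose $n_0$ so that no nonzero element of this space is divisible by $z^{n_0}$. Fix $N=2n_0+L^\star$ and $t_l=n_0+l$.

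We will use the following observation twice. Let $X$ be an interior input in the closure of $\Omega$, and let $j$ be the first layer of $f$ in which some linear preactivation vanishes at $X$. Near $X$, all earlier layers are active. Therefore:

$(\ast)$ For any unit $(j,i,t)$, near $X$ the derivative of $f$ along $P_j^{-1}\mathbf e_{i,t}$ is zero wherever that unit's linear preactivation is negative.

**Step 2: Matching one unit.** Let $a$ be the linear preactivation of target unit $(l,d,t_l)$. By Lemma 2, choose $X$ at which only $a$ vanishes. Near $X$ we have $\Omega=\{a>0\}$. On the side $a<0$, the target's Jacobian has kernel spanned by
$$
\xi_a=(P_l^\star)^{-1}\mathbf e_{d,t_l}.
$$
Some linear preactivation of $f$ vanishes at $X$, since otherwise $f$ would be injective near $X$. Each one that vanishes is positive on $\Omega$, so it is a positive multiple of $a$.

Define $\tau(l,d)=\tau$ as the first layer containing a positive multiple of $a$, and let $(\tau,i,t)$ be such a unit. By $(\ast)$, $P_\tau^{-1}\mathbf e_{i,t}$ is parallel to $\xi_a$. These two sequences have their first nonzero terms at times $t$ and $t_l$ respectively, so $t=t_l$.

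Proportionality of the preactivations gives claim 1 modulo $z^{t_l}$. Proportionality of the kernel vectors shows that $P_\tau^{-1}\mathbf e_i$ and $(P_l^\star)^{-1}\mathbf e_d$ are real multiples of each other modulo $z^{N-t_l+1}$. By the choice of $n_0$, both relations are exact. This proves claims 1 and 2.

**Step 3: Ordering the units.** Claim 3 is immediate for $l=0$. For $l\ge1$, keep $a$ as above, and let $b$ be the linear preactivation of target unit $(l+1,d',t_l+1)$. Choose $X$ at which only $a$ and $b$ vanish. These two functions have independent linear parts, since only $b$ depends on $x_{t_l+1}$.

Near $X$, the true preactivation of the second unit is
$$
b+\kappa\max(-a,0),\qquad\kappa=W_{d'd}\,g_d'(0)>0 .
$$
The kernel of the target's Jacobian is therefore spanned by

- $\xi_b=(P^\star_{l+1})^{-1}\mathbf e_{d',t_l+1}$ on the region $\{a>0,\ b<0\}$;
- $\xi_a$ on the region $\{\kappa a<b<0\}$.

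The sequences $\xi_a$ and $\xi_b$ start at different times, so they are not parallel.

Near $X$ we have $\Omega=\{a>0,\ b>0\}$. Any linear preactivation of $f$ that vanishes at $X$ thus equals $\lambda a+\mu b$, with $\lambda,\mu\ge0$ not both zero. Let $j$ be the first layer containing one.

Suppose such a unit in layer $j$ had $\mu>0$. Its negative half-space meets both regions above arbitrarily close to $X$. By $(\ast)$, one nonzero vector would then be parallel to both $\xi_a$ and $\xi_b$, which is impossible.

Every vanishing linear preactivation in layer $j$ is therefore a positive multiple of $a$. Hence $\tau(l,d)\le j<\tau(l+1,d')$. ∎

### B.3 Counting Live Channels

Define
$$
y^{l,d}_j=P_j(P_l^\star)^{-1}\mathbf e_d\in\mathbb F^D,
$$
so that $y_j^{l,d}=T_jy_{j-1}^{l,d}$. Let $c(l,d)$ be the last layer $j\le\tau(l,d)$ in which channel $i(l,d)$ is live, or $0$ if there is none.

If $i\notin K_j$, then $T_j\mathbf e_i$ is a nonzero real multiple of $\mathbf e_i$. So Lemma 3(2) gives
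$$
y_j^{l,d}\in(\mathbb R\setminus\{0\})\,\mathbf e_{i(l,d)}\qquad\text{for }c(l,d)\le j\le\tau(l,d).\tag{3}
$$
For fixed $l$, the $D$ pairs $(c(l,d),i(l,d))$ are distinct. Otherwise two columns of $(P_l^\star)^{-1}$ would be proportional.

For any trajectory $v=(v_j)$, define its *readouts* at level $l$ by
$$
\phi_d(v)=\mathbf e_{i(l,d)}^\top v_{\tau(l,d)}.
$$
By Lemma 3(1), there are nonzero reals $\alpha_d$ such that
$$
\phi_d(y^{l,d'})=\alpha_d\,\delta_{dd'},\qquad\phi_d(y^{l+1,d'})=\alpha_d\,(W^{-1})_{dd'}/g_d.\tag{4}
$$
The last expression is nonconstant. If $c(l+1,d')\le\tau(l,d)$, then Lemma 3(3) and (3) would make it constant. Setting $q_l=\min_dc(l,d)$, we conclude that
$$
q_l\le c(l,d)\le\tau(l,d)<q_{l+1}.\tag{5}
$$

**Lemma 4 (Cost of Consecutive Target Layers).** *Let $0\le l<L^\star$ and $J=\{d:c(l,d)>q_l\}$. The layers $q_l<j\le q_{l+1}$ contain at least $D+|J|$ live channels in total.*

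*Proof.* Write $q=q_l$ and $q'=q_{l+1}$. Call a live channel in these layers *static* if its filter is constant, and *dynamic* otherwise. Let their numbers be $n_{\rm s}$ and $n_{\rm d}$.

A *formal trajectory* consists of an arbitrary starting vector $v_q$ and an arbitrary output $s_{j,i}$ for each dynamic channel. Its remaining entries are determined by
$$
s_{j,i}=\gamma_{j,i}v_{j-1}^{(i)}\ \text{ for static channels},\qquad v_j=U_jv_{j-1}+\sum_{i\in K_j}w_{j,i}s_{j,i}.\tag{6}
$$
All coefficients in (6) are real. Formal trajectories form a space of dimension $D+n_{\rm d}$, over either $\mathbb R$ or $\mathbb F$. They include the true trajectories over $\mathbb F$, for which $s_{j,i}=\gamma_{j,i}v^{(i)}_{j-1}$ in every live channel.

By (5), we can define the linear map
$$
\Phi(v)=\big(v_{q'},\ \phi_1(v),\dots,\phi_D(v)\big).
$$
Its matrix is real, so its rank is the same over both fields.

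**Step 1: $\Phi$ has rank $2D$.** Suppose that $\theta^\top v_{q'}+\sum_d\zeta_d\phi_d(v)$ vanishes identically, for real $\theta$ and $\zeta$. Evaluate it on $y^{l+1,d'}$, where $c(l+1,d')=q'$. The first term is real by (3), so (2) and (4) force $\zeta=0$. True trajectories attain every value of $v_{q'}$, because the $T_j$ are invertible. Hence $\theta=0$ as well, and
$$
\dim\ker\Phi=n_{\rm d}-D.\tag{7}
$$

**Step 2: Constructing vectors in the kernel.** For $d\in J$, differentiate the true trajectory $y^{l,d}$ and its channel outputs with respect to $z$. The result is a formal trajectory, since (6) has real coefficients. By (3), its state at layer $\tau(l,d)$ is zero. We may therefore replace all later states and outputs by zero. Call the resulting formal trajectory $\chi^d$.

Its final state is zero. Each readout is either the derivative of a constant, by (4), or has been replaced by zero. Thus $\chi^d\in\ker\Phi$.

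Apply to $\chi^d$ the $\mathbb F$-linear functional $s_{j,i}-\gamma_{j,i}v_{j-1}^{(i)}$ of a dynamic channel. By the product rule, its value is $\gamma_{j,i}'Z_{(j,i),d}$, where
$$
Z_{(j,i),d}=\begin{cases}\mathbf e_i^\top y^{l,d}_{j-1},&j\le\tau(l,d),\\0,&\text{otherwise.}\end{cases}
$$
Define $Z$ by this formula with one row for every live channel in the layers under consideration, static ones included. Since $\gamma'_{j,i}\neq0$ for dynamic channels, the span of the $\chi^d$ has dimension at least the rank of the dynamic rows. Therefore
$$
\dim\ker\Phi\ge\operatorname{rank}Z-n_{\rm s}.\tag{8}
$$

**Step 3: $Z$ has rank $|J|$.** Suppose $Z\lambda=0$ for some nonzero $\lambda\in\mathbb F^J$. Let $j$ be the largest $c(l,d)$ with $\lambda_d\ne0$.

A column with $c(l,d)<j$ vanishes on the rows of layer $j$. This holds by definition if $j>\tau(l,d)$. Otherwise it follows from (3), because $i(l,d)\notin K_j$. Consequently
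$$
v=\sum_{d:\,c(l,d)=j}\lambda_d\,y^{l,d}_{j-1}
$$
vanishes on $K_j$. Then $T_jv=U_jv$ also vanishes on $K_j$. But (3) expresses $T_jv$ as a nontrivial combination of distinct vectors $\mathbf e_{i(l,d)}$ with $i(l,d)\in K_j$. This is a contradiction.

Combining (7) and (8) now gives $n_{\rm d}+n_{\rm s}\ge D+|J|$. ∎

**Proof of Theorem 1(2).** For $l=0$, Lemma 4 gives $q_1\ge\lceil D/k\rceil$.

For $l\ge1$, the pairs $(c(l,d),i(l,d))$ are $D$ distinct live channels. At most $k$ of them lie in layer $q_l$, so $|J|\ge D-k$. Lemma 4 then gives
$$
q_{l+1}-q_l\ge\lceil2D/k\rceil-1\qquad(1\le l<L^\star).
$$
Finally, the layers $q_{L^\star},\dots,L$ contain the $D$ distinct pairs of level $L^\star$, so $L-q_{L^\star}+1\ge\lceil D/k\rceil$. Adding these inequalities,
$$
L\ge2\lceil D/k\rceil-1+(L^\star-1)\big(\lceil2D/k\rceil-1\big)\ge L^\star\big(\lceil2D/k\rceil-1\big).\qquad∎
$$

### B.4 Proof of Proposition 1

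For part 1, every updated projection has rank at most $r$. In the proof of Lemma 4, redefine formal trajectories by letting $v_j-U_jv_{j-1}$ range over that projection's column space. They form a space of dimension at most $D+r(q'-q)$. Step 1 is unchanged and shows that $\Phi$ has rank $2D$. Thus $q_{l+1}-q_l\ge\lceil D/r\rceil$. Sum over $l$.

For part 2, the determinant of a generic target's transfer matrix has $DL^\star H^\star$ distinct finite poles. Each live filter enters only one column of $T_j$, so $\det T_j$ is affine in that filter. It therefore has at most $kH^\star$ finite poles, counted with multiplicity. Comparing determinants gives $LkH^\star\ge DL^\star H^\star$. ∎

## C Details of Sec. 4.3: Proof of Theorem 2

We describe the simulation of one target layer. Its bias is added in the last step, and ReLU is handled at the end.

**S4.** Reserve two banks of $D^\star$ channels, with the input $x$ in the first. In $m$ steps, filter $x$ block by block and accumulate $W^\star G^\star x$ in the second bank. The first of these steps clears that bank through its residual coefficients.

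For a residual-free target, exchange the roles of the banks and proceed to the next target layer. Otherwise use $m$ further steps to copy the second bank into the first, block by block. Each of these steps uses the residual coefficients $u^\star$ on the block it updates. The first bank then holds $u^\star\odot x+W^\star G^\star x$.

**S6.** Reserve $p$ control channels. One initial layer uses its bias to store the constant $1$ in one of them. Residual connections preserve it thereafter. We keep control channels live and set their projection columns to zero, which costs at most $p$ additional rank.

A layer can now perform a step with copies. Read $B_t=C_t=\mathbf e_1$ from the constant channel. On the channels to be copied, set $\Delta_t=1$ and $A=-\infty$. Each of them outputs its own input.

Begin each target layer with $m$ copy steps that clear the other $p-1$ control channels and accumulate in them
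$$
W_B^\star x_t,\qquad W_C^\star x_t,\qquad W_\uparrow^\star x_t .
$$
In later layers, let $W_B,W_C,W_\uparrow$ select these stored values. Give each live data channel the target's $A^{(d)}$, its row of $W^\star_\downarrow$, and its entry of $\beta^\star_\Delta$. If that channel still holds $x^{(d)}$, it computes exactly the target's scan, regardless of what other data channels contain.

The constructions of Sec. A apply filters only to unmodified input channels, so they remain valid with scans in place of filters. A residual-free target thus needs at most
$$
1+mL^\star+\big(L^\star(2m-1)+1\big)\le3mL^\star+1
$$
layers. For a residual target, the two-bank construction gives $1+3mL^\star$.

**ReLU.** Use the offsets of Sec. A.2. Data channels read by a scan are nonnegative and get offset zero, as does the constant channel. Offsets on the other control channels are subtracted inside $W_B,W_C,W_\uparrow$ by means of the constant channel.

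It remains to check that S6 signals are bounded uniformly in time. For a diagonal entry $A<0$, the new state is a convex combination of the old state and
$$
\frac{\Delta_t}{1-e^{\Delta_tA}}\,B_{t,h}\,x_t^{(d)} .
$$
This quantity is bounded on bounded inputs, which completes the proof. ∎

## D Details of Sec. 4.4: Proof of Corollary 1

Start from the exact solution on the first $L$ layers, and write its layer $j$ as $v\mapsto\sigma(F_j(v))$. Keep its projections $W_j$, but restore all pruned channels and states to their frozen values. Let $S_j^{\rm fr}(v)$ denote their contribution to the SSM output.

For $\lambda>0$, multiply the residual coefficients and the trained entries of $C$ by $\lambda$. Multiply the bias of layer $j$ by $\lambda^j$. Since $\sigma$ is positively homogeneous, the new layer maps
$$
\lambda^{j-1}v\ \longmapsto\ \lambda^j\,\sigma\big(F_j(v)+\lambda^{-1}W_jS_j^{\rm fr}(v)\big).
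$$
All filters have summable impulse responses. So $F_j$ is Lipschitz and $S_j^{\rm fr}$ is bounded in the supremum norm over time, with constants independent of the sequence length. By induction on $j$, the output of layer $L$ divided by $\lambda^L$ differs from the exact solution by $O(1/\lambda)$, uniformly over inputs.

In the extra layer, set $W=0$, $\beta=0$ and $u=\lambda^{-L}\mathbf 1$. Taking $\lambda$ large enough gives error at most $\eta$. ∎
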